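# Integral functionals of the density with integrands of finite smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract:** We find the minimax rate for estimating integral functionals of a compactly supported density and its first $k\ge1$ derivatives, when the density has Hölder smoothness $s>k$ and the integrand is the least favourable one of Hölder smoothness $p\ge1$. The rate contains the term $n^{-(s-k+p-1)/(2s)}$. We also give one integrand, Hölder smooth of every order below $k+1$, for which no estimator is $\sqrt n$-consistent at all infinitely differentiable densities.

*Keywords and phrases:* Integral functionals, minimax lower bounds, lacunary series, U-statistics, central limit theorem.

## 1. Introduction

Suppose that $X,X_1,\dots,X_n$ are independent random variables with a common density $f$ on $\mathbb R$. Fix $k\ge1$, write $Jf=(f,f^{(1)},\dots,f^{(k)})$, and consider

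$$T(f)=\int_{\mathbb R}\Phi(Jf(x))\,dx. \tag{1.1}$$

Mason, Nadaraya and Sokhadze [13] studied the estimator $T(\widehat f_h)$, where $\widehat f_h$ is a kernel density estimator. Their representation and consistency theorems need two bounded derivatives of $\Phi$, while their central limit theorem needs $k+1$. One may ask whether the stronger condition could be relaxed by using another estimator or by assuming more of $f$. We shall see that essentially it cannot, and we shall compute what is lost without it.

Let $f$ have smoothness $s$. For sufficiently smooth $\Phi$ the rate of estimation is $n^{-1/2}+n^{-4(s-k)/(4s+1)}$; see Bickel and Ritov [1], Birgé and Massart [2] and Laurent [11]. Among nonsmooth functionals without derivatives, $L_r$ norms were treated by Lepski, Nemirovski and Spokoiny [12] and by Han, Jiao and Mukherjee [5], and entropy by Han, Jiao, Weissman and Wu [6]. Over Hölder balls these papers leave logarithmic gaps. For general functionals in Gaussian models, Ibragimov, Nemirovskii and Khas'minskii [8] and Koltchinskii and Zhilova [10] found how smooth a functional must be for $\sqrt n$-estimation. Their thresholds decrease as the parameter set becomes smaller.

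Our main result, Theorem 4.1, concerns densities on $[-1,1]$ in a large enough Hölder ball of order $s>k$, and integrands in a Hölder ball of order $p\ge1$. With $a=s-k$, the minimax risk for the least favourable integrand has the exact order

$$r_n=n^{-1/2}+n^{-\frac{4a}{4s+1}}+\left\{\frac1{\log n}\Big(\frac{\log n}{n}\Big)^{\frac a{2s+1}}\right\}^{p}+n^{-\frac{a+p-1}{2s}}. \tag{1.2}$$

The first two terms are the classical ones. The third is the analogue of the rate in [12], and we determine its logarithmic factor. The fourth can exceed $n^{-1/2}$ only because derivatives are present. It does so exactly when $p<k+1$, **whatever the value of $s$**. We have not found this term, or the matching upper bound, in the literature on (1.1). When $p$ is not an integer, one Weierstrass function is least favourable for all $s$ and all large $n$.

Several of our tools are borrowed. The lower bounds use random bumps as in [1] and [2], and priors with matching moments as in [12] and Cai and Low [3]. The fourth exponent is what the two-point method of Donoho and Liu [4] gives for a rough linear functional. We pass to a fixed density by randomization, as in Ritov and Bickel [15]. For the upper bound we estimate an approximating polynomial without bias, as in [3] and [6]. We select products of dyadic blocks in the spirit of Kerkyacharian and Picard [9] and Robins et al. [16], and we use the twicing kernels of Newey, Hsieh and Robins [14].

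Section 2 contains the lower bounds. In Section 3 we construct an estimator and prove a representation for it. Section 4 derives (1.2) and a central limit theorem, and ends with three examples.

## 2. A lower bound theorem

We first collect our assumptions. For $t>0$ put $\ell=\lceil t\rceil-1$. Let $\|g\|_{C^t}$ be the sum of the supremum norms of the derivatives of $g$ of order at most $\ell$ and the Hölder seminorms, with exponent $t-\ell$, of those of order $\ell$. For integer $t$ this means that the derivatives of order $t-1$ are Lipschitz.

Fix a $C^\infty$ density $f_0$, supported in $[-1,1]$, such that

$$f_0=\tfrac12\ \text{ on }[-\tfrac12,-\tfrac14],\qquad f_0(x)=\tfrac12+\frac{x^{k+1}}{(k+1)!}\ \text{ on }[\tfrac14,\tfrac12].$$

Throughout, $k\ge1$, $s>k$, $p\ge1$ and $M\ge\|f_0\|_{C^s}+1$.

**Assumptions on the density $f$.**

(F.i) $f$ vanishes outside $[-1,1]$.

(F.ii) $\|f\|_{C^s}\le M$.

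**Assumptions on $\Phi$.**

(Φ.i) $\Phi:\mathbb R^{k+1}\to\mathbb R$ and $\Phi(0)=0$.

(Φ.ii) $\|\Phi\|_{C^p}\le1$.

Call these classes $\mathcal F$ and $\mathcal G$. Since $Jf$ is bounded on $\mathcal F$, an integrand that is only locally $C^p$ satisfies (Φ.ii) after a cut-off and multiplication by a constant. The constants $c,C$ below do not depend on $n$, $f$ or $\Phi$.

Set $\bar p=\min(p,2)$ and

$$b_n=\Big(\frac{\log n}n\Big)^{\frac1{2s+1}},\qquad d_n=n^{-\frac1{2s}},\qquad \rho_n=\frac{b_n^a}{\log n},\qquad t_n=n^{-\frac{4a}{4s+1}}+\rho_n^p .$$

Thus $r_n=n^{-1/2}+t_n+d_n^{a+p-1}$. We shall often use the fact that, for some $c_0>0$,

$$b_n^{a\bar p+1/2}+b_n^{a(\bar p-1)}d_n^a+b_n^{3a}=O(n^{-c_0}t_n). \tag{2.1}$$

When $p\le2$, the first two terms add up to $\rho_n^p(\log n)^p\{b_n^{1/2}+(d_n/b_n)^a\}$. The remaining cases hold because each of

$$\frac{2a+1/2}{2s+1},\qquad\frac a{2s+1}+\frac a{2s},\qquad\frac{3a}{2s+1}$$

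exceeds $4a/(4s+1)$. In particular, $d_n^{a\bar p}=o(t_n)$.

Our examples are built from

$$W_{p,\mathcal S}(y)=\sum_{j\in\mathcal S}2^{-jp}(1-\cos 2^jy),\qquad\mathcal S\subset\{0,1,2,\dots\}.$$

We write $W_p$ when $\mathcal S$ contains every $j\ge0$. If $p$ is not an integer, then $\|W_p\|_{C^p}<\infty$, as one sees by splitting the series for an increment at $2^j\approx|y-y'|^{-1}$. Likewise $W_{k+1}\in C^p$ for every $p<k+1$. If $\mathcal S$ has two elements, then $\|W_{p,\mathcal S}\|_{C^p}\le C$ for every $p$.

**Theorem 2.1.** *There is a $c>0$ such that, for every large $n$, some $\Phi\in\mathcal G$ satisfies*

$$\inf_{\widehat T}\sup_{f\in\mathcal F}P_f\{|\widehat T-T(f)|\ge cr_n\}\ge\tfrac14, \tag{2.2}$$

*where the infimum is over all estimators based on $X_1,\dots,X_n$. If $p$ is not an integer, one can take $\Phi(y_0,\dots,y_k)=W_p(y_k)/\|W_p\|_{C^p}$ for all $s$ and all large $n$.*

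**Theorem 2.2.** *Let $\Phi(y_0,\dots,y_k)=W_{k+1}(y_k)$.*

*(a) For every $s>k$ and all large $n$, (2.2) holds with $r_n$ replaced by $\sqrt{\log n/n}$.*

*(b) For every sequence of estimators $\widehat T_n$ there is a $C^\infty$ density $f$, supported in $[-1,1]$, under which $\sqrt n\{\widehat T_n-T(f)\}$ is not bounded in probability.*

**Remark 2.3.** Where $f^{(k)}$ has a nonzero slope, the oscillations of $\Phi'$ become oscillations of $\Phi'(f^{(k)}(x))$ in $x$. A perturbation of $f$ at the same frequency then has a large first order effect on $T$. This happens even if $f$ is locally a polynomial, which is why smoothness of $f$ does not help.

The proofs use the following testing argument. Suppose that two priors on $\mathcal F$ give laws of the sample at total variation distance at most $1/4$. Suppose also that, for some $t$ and $\Delta>0$, they give probability at least $7/8$ to $\{T\le t-\Delta\}$ and to $\{T\ge t+\Delta\}$ respectively. The two error probabilities of the test $\{\widehat T\ge t\}$ add up to at least $3/4$, so

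$$\sup_{f\in\mathcal F}P_f\{|\widehat T-T(f)|\ge\Delta\}\ge\tfrac14. \tag{2.3}$$

For priors concentrated at single densities $f$ and $g$, the condition on the distance follows from

$$n\int(g-f)^2/f\le\tfrac15, \tag{2.4}$$

since the $\chi^2$ divergence of the samples is then at most $e^{1/5}-1<1/4$.

The positivity in the next lemma prevents the frequencies of $W_p$ from cancelling one another.

**Lemma 2.4.** *There is a $C_0$ such that, for all large $N$, there are probability measures $\pi_0,\pi_1$ on $[-1,1]$ whose moments agree up to order $N$ and for which $\int\cos(\xi t)\,d(\pi_0-\pi_1)(t)$ is nonnegative for all $\xi$ and at least $1/32$ for $|\xi|\ge C_0N$.*

*Proof.* Let $F_N(\phi)=\sin^2(N\phi/2)/\{2\pi N\sin^2(\phi/2)\}$ and $V=2F_{2N}-F_N$ on $[-\pi,\pi]$. Then $\int QV=Q(0)$ for trigonometric polynomials $Q$ of degree at most $N$. Moreover $\|V\|_1\le3$, $\|V\|_\infty+\|V'\|_1\le CN$, and $|V(\phi)|\le C/N$ for $|\phi|\ge1$.

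Let $\omega$ be the image of $V(\phi)\,d\phi$ under $\phi\mapsto\frac12\sin\phi$. This measure is symmetric, and $\delta_0-\omega$ annihilates polynomials of degree at most $N$. Integration by parts on $[-1,1]$ gives

$$|\widehat\omega(\xi)|=\Big|\int\cos(\tfrac\xi2\sin\phi)V(\phi)\,d\phi\Big|\le \frac{CN}{|\xi|}+\frac CN .$$

This is at most $1/2$ when $N$ is large and $|\xi|\ge C_0N$.

The measure $\nu=(\delta_0-\omega)*(\delta_0-\omega)$ is supported in $[-1,1]$ and annihilates the same polynomials. Its Fourier transform is $(1-\widehat\omega)^2$, and its positive and negative parts have a common mass of at most $8$. Normalize these parts to obtain $\pi_0$ and $\pi_1$. □

*Proof of Theorem 2.1.* It suffices to prove (2.2) for whichever of the four terms in (1.2) is largest. Take $\Phi=W(y_k)$ with $W=W_{p,\mathcal S}$. If $p$ is not an integer, $\mathcal S$ contains all $j\ge0$. Otherwise $\mathcal S$ consists of $0$ and, in the last two cases below, the index $j$ chosen there. We ignore the bounded normalizing factor. Note that

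$$1-\cos y\le W(y)\le C|y|^{\bar p}.$$

Choose a nonzero $\psi\in C_c^\infty(0,1)$ with $\int\psi=0$ and $\|\psi\|_\infty\le1/4$. For $h\le1/4$, place $m=\lfloor1/(4h)\rfloor$ disjoint cells $(x_i,x_i+h)$ in $[-\frac12,-\frac14]$, and set

$$f_\theta(x)=f_0(x)+h^s\sum_{i=1}^m\theta_i\,\psi\Big(\frac{x-x_i}h\Big),\qquad\theta\in[-1,1]^m .$$

After multiplying $\psi$ by a small constant, all these densities belong to $\mathcal F$. Since $f_0^{(k)}=0$ on the cells,

$$T(f_\theta)=T(f_0)+h\sum_{i=1}^m\Lambda(\theta_i),\qquad\Lambda(t)=\int_0^1W\big(th^a\psi^{(k)}(u)\big)\,du. \tag{2.5}$$

*The first term.* Take $h=1/4$, so that $m=1$ and $\Lambda(1)\ge c$. Divide $[0,1]$ into $\lceil\sqrt n\rceil$ equal intervals. Over one of them $\theta\mapsto T(f_\theta)$ increases by at least $cn^{-1/2}$. The densities at its endpoints satisfy (2.4), so (2.3) applies.

*The second term.* Take $h=n^{-2/(4s+1)}$ and compare $f_0$ with $f_\theta$, where the $\theta_i$ are independent fair signs. By (2.5), $T(f_\theta)-T(f_0)\ge ch^{2a}$. With $\theta'$ an independent copy of $\theta$,

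$$1+\chi^2=E\Big(1+2h^{2s+1}\|\psi\|_2^2\sum_i\theta_i\theta_i'\Big)^n\le\exp\{m(nh^{2s+1}/8)^2/2\}\le e^{1/512}.$$

Again (2.3) applies.

*The third term.* Take $h=b_n$ and $N=\lceil5\log n\rceil$. Let the $\theta_i$ be independent with law $\pi_0$ under the first prior and $\pi_1$ under the second.

Choose $C_1$ so that $|\psi^{(k)}|\ge C_0/C_1$ on a set of positive measure, and let $j$ be the least integer with $2^jh^a\ge C_1N$. By Lemma 2.4, every frequency contributes a nonnegative amount to $\int\Lambda\,d(\pi_1-\pi_0)$, and frequency $2^j$ contributes at least $c2^{-jp}$. The prior means of $T$ therefore differ by at least $c\rho_n^p$. The prior standard deviations are at most $Ch^{a\bar p+1/2}$. By (2.1) this is $o(\rho_n^p)$ when the third term is largest, and Chebyshev's inequality gives the separation needed for (2.3).

To bound the distance, condition on the cell, if any, that contains each observation. The law of this information does not depend on $\theta$, and given it the cells are independent under either mixture. Suppose that cell $i$ contains $N_i$ observations. Their positions, rescaled to $(0,1)$, have the joint density

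$$\int\prod_{l=1}^{N_i}\{1+2th^s\psi(u_l)\}\,d\pi_e(t),\qquad e=0,1.$$

Products of the $\psi(u_l)$ over different sets of indices are orthogonal. Hence the squared $L_2$ distance between these two densities is at most $4\sum_{l>N}\binom{N_i}{l}h^{2sl}$. Now $E\binom{N_i}l\le(nh)^l/l!$ and $nh^{2s+1}=\log n$. The total variation distance between the mixtures is thus at most

$$m\Big(\sum_{l>N}\frac{(\log n)^l}{l!}\Big)^{1/2}\le m\,(e^{-N}n^e)^{1/2}\le\frac mn\to0 .$$

*The fourth term.* We may assume $1<p<k+1$, since otherwise this term is dominated by the first or the third. On $I=(\frac14,\frac12)$ we have $f_0^{(k)}(x)=x$. For smooth $v$ supported in $I$ it follows that

$$T(f_0+v)-T(f_0)=\mathcal L(v)+O\big(\|v^{(k)}\|_\infty^{\bar p}\big),\qquad\mathcal L(v)=\int W'(x)v^{(k)}(x)\,dx. \tag{2.6}$$

Take $\zeta\in C_c^\infty(I)$ with $\int\zeta=2$. Let $\tau$ be the $(k+1)$st derivative of the sine function, and put

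$$v_j(x)=(-1)^{k+1}2^{-j}\frac d{dx}\{\zeta(x)\tau(2^jx)\}.$$

Then $\int v_j=0$, $\|v_j\|_\infty\le C$ and $\|v_j\|_{C^t}\le C_t2^{jt}$. We have $W'(x)=\sum_{i\in\mathcal S}2^{-i(p-1)}\sin 2^ix$, so $k+1$ integrations by parts in each term give

$$\mathcal L(v_j)=2^{-j}\sum_{i\in\mathcal S}2^{i(k+2-p)}\int\zeta(x)\tau(2^ix)\tau(2^jx)\,dx .$$

The Fourier transform of $\zeta$ decreases rapidly, so the last integral is $1_{\{i=j\}}+O(2^{-(k+2)\max(i,j)})$. Therefore, for $j\in\mathcal S$,

$$\mathcal L(v_j)=2^{j(k+1-p)}+O(2^{-j}). \tag{2.7}$$

Choose $j$ with $2^j\le1/d_n<2^{j+1}$, and let $v=\gamma n^{-1/2}v_j$. For a small constant $\gamma>0$, the density $f_0+v$ belongs to $\mathcal F$, and the pair $f_0$, $f_0+v$ satisfies (2.4). By (2.6) and (2.7),

$$T(f_0+v)-T(f_0)\ge c\,d_n^{a+p-1}-Cd_n^{a\bar p}.$$

The last term is $o(t_n)$, and so it is negligible when the fourth term of (1.2) is largest. Apply (2.3). □

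*Proof of Theorem 2.2.* For $W=W_{k+1}$, formula (2.6) holds with the exponent $3/2$, and the computation leading to (2.7) gives $\mathcal L(v_j)=1+O(2^{-j})$. Put $\bar v_N=N^{-1/2}\sum_{j=1}^Nv_j$. We have $v_j=\pm\zeta\,\tau'(2^j\cdot)+O(2^{-j})$, and the functions $\tau'(2^j\cdot)$ are orthogonal on $[-\pi,\pi]$. Hence

$$\|\bar v_N\|_2\le C,\qquad\|\bar v_N\|_{C^t}\le C_t2^{Nt},\qquad\mathcal L(\bar v_N)=\sqrt N+O(1). \tag{2.8}$$

For (a), take $N=\lfloor(\log_2n)/(12s)\rfloor$ and $v=\gamma n^{-1/2}\bar v_N$ with $\gamma$ small. Then $f_0+v\in\mathcal F$ for large $n$, (2.4) holds, and the error in (2.6) is $O(n^{-5/8})$. Now use (2.3).

For (b), take disjoint open intervals $I_m\subset I$, $m\ge1$. The construction (2.8) works in each of them. It yields $g_m\in C_c^\infty(I_m)$ with $\int g_m=0$, $\|g_m\|_2\le1/5$ and $\mathcal L(g_m)\ge2m+1$. By (2.6) we can choose $n_m\uparrow\infty$ so quickly that

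$$\|n_m^{-1/2}g_m\|_{C^m}\le2^{-m-2},\qquad T(f_0+n_m^{-1/2}g_m)-T(f_0)\ge2m\,n_m^{-1/2}.$$

For $\theta\in\{0,1\}^{\mathbb N}$, the function $f^\theta=f_0+\sum_m\theta_mn_m^{-1/2}g_m$ is a $C^\infty$ density that is at least $1/4$ on $I$. The supports of the $g_m$ are disjoint, so changing $\theta_m$ alone changes $T$ by at least $2m\,n_m^{-1/2}$. The two densities involved satisfy (2.4) with $n=n_m$.

If the $\theta_m$ are independent and fair, the testing argument therefore shows that

$$P_{f^\theta}\{\sqrt{n_m}\,|\widehat T_{n_m}-T(f^\theta)|\ge m\}$$

has expectation at least $3/8$ for every $m$. By Fatou's lemma, its limit superior is at least $3/8$ for some $\theta$. □

## 3. A representation theorem

We now construct an estimator that attains the rate $r_n$. It uses $s$, $p$ and $M$, and it is meant to prove sharpness rather than to be computed.

**Assumptions on the kernel $K$.**

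(K.i) $K^0$ is even, infinitely differentiable and supported in $[-\frac12,\frac12]$. It has integral $1$, and its moments of orders $1,\dots,\lceil s\rceil$ vanish.

(K.ii) $K=2K^0-K^0*K^0$.

Write $K_h=h^{-1}K(\cdot/h)$, and define $K_h^0$ in the same way. By Taylor's theorem, for $0<t\le s$ and $h\le1$,

$$\|g-K_h^0*g\|_\infty+\|g-K_h*g\|_\infty\le Ch^t\|g\|_{C^t}. \tag{3.1}$$

**The linear term**

For $p>1$ let $\Gamma=(\Gamma_0,\dots,\Gamma_k)=\nabla\Phi(Jf)$, and set

$$w_h(y)=\int\Gamma(x)\cdot JK_h(x-y)\,dx,\qquad B_h=\int\Gamma\cdot(Jf-K_h*Jf)\,dx .$$

**Lemma 3.1.** *Let $p>1$ and $\beta=\min\{p-1,\,a(\bar p-1)\}$. For $h\le1$,*

$$\|w_h\|_\infty\le C(1+h^{\beta-k}),\qquad|B_h|\le Ch^{a+\beta}.$$

*Proof.* The norms $\|Jf\|_{C^a}$ and $\|\nabla\Phi\|_{C^{p-1}}$ are bounded. If $a\ge1$, the composition $\Gamma$ is bounded in $C^{\min(a,p-1)}$. If $a<1$, it is bounded in $C^{a(\bar p-1)}$. In both cases $\|\Gamma\|_{C^\beta}\le C$.

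Consider $\int\Gamma_j(x)K_h^{(j)}(x-y)\,dx$. If $j\le\beta$, it is bounded, by integration by parts. If $j>\beta$, then $K_h^{(j)}$ annihilates the Taylor polynomial of $\Gamma_j$ of degree $\lceil\beta\rceil-1$, and the integral is $O(h^{\beta-j})$. This proves the first bound.

By (K.ii) and the symmetry of $K^0$,

$$B_h=\int(\Gamma-K_h^0*\Gamma)\cdot(Jf-K_h^0*Jf)\,dx. \tag{3.2}$$

The integrand vanishes outside $[-2,2]$, so the second bound follows from (3.1). □

**The estimator**

Let $A\ge1$ and $\kappa\in(0,1]$ be constants to be chosen below. In the rest of this section $C$ does not depend on $\kappa$, and $n$ is large. Set

$$q=\min(p,3),\qquad L=\kappa\log n,\qquad h_j=2^{-j}(L/n)^{\frac1{2s+1}},\qquad\varepsilon=h_0^a/L .$$

For fixed $\kappa$ we have $\varepsilon\asymp\rho_n$, and so $\varepsilon^q=O(t_n)$ by (2.1).

Put $G_0=JK_{h_0}$ and $G_j=J(K_{h_j}-K_{h_{j-1}})$ for $j\ge1$, and let $u_j=G_j*f$. Then $\sum_{j\ge0}u_j=Jf$, and

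$$\|u_j\|_\infty\le Ch_j^a\ \ (j\ge1),\qquad\|G_j\|_1\le Ch_j^{-k},\qquad\|G_j\|_2\le Ch_j^{-k-1/2}. \tag{3.3}$$

All the values of $u_0$ and $Jf$ lie in a fixed ball $\{|y|\le R\}$.

**Lemma 3.2.** *There is a polynomial $P$ of degree at most $n$ such that, for $|y|\le R$,*

$$\|D^m(P-\Phi)(y)\|\le C\varepsilon^{q-m}\ \ (0\le m<q),\qquad\|D^mP(y)\|\le C2^m\varepsilon^{-(m-q)_+}\ \ (m\ge0).$$

*Proof.* Let $\varphi$ be a radial Schwartz function on $\mathbb R^{k+1}$ whose Fourier transform is supported in the unit ball and equals $1$ near $0$. Put $\Phi^\varepsilon=\Phi*\varepsilon^{-k-1}\varphi(\cdot/\varepsilon)$.

Taylor's theorem gives $\|D^m(\Phi^\varepsilon-\Phi)\|_\infty\le C\varepsilon^{q-m}$ for $m<q$, and $\|D^m\Phi^\varepsilon\|_\infty\le C\varepsilon^{q-m}$ for $m=\lceil q\rceil$. Bernstein's inequality for functions of exponential type extends the second bound, with the same $C$, to all larger $m$.

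Let $P$ be the Taylor polynomial of degree $n$ of the entire function $\Phi^\varepsilon$ at $0$. For $|y|\le R$,

$$\|D^m(\Phi^\varepsilon-P)(y)\|\le C\sum_{l>n,\ l\ge m}\frac{\varepsilon^{-l}R^{l-m}}{(l-m)!}\le C2^{-n}(2/\varepsilon)^me^{2R/\varepsilon}.$$

Since $1/\varepsilon=O(\sqrt n)$, this is at most $C2^m\varepsilon^{q-m}$ for large $n$. □

For a tuple $\mathbf j=(j_1,\dots,j_r)$ of positive integers, with $r\ge0$, put $|\mathbf j|=j_1+\dots+j_r$ and

$$V_{\mathbf j}(f)=\frac1{r!}\int_{-2}^2D^rP(u_0)[u_{j_1},\dots,u_{j_r}]\,dx .$$

Expanding $P$ around $u_0$ gives the absolutely convergent series

$$\sum_{\mathbf j}V_{\mathbf j}(f)=\int_{-2}^2P(Jf)\,dx=T(f)+O(\varepsilon^q). \tag{3.4}$$

Each $V_{\mathbf j}(f)$ is a sum of terms $\int v(y_1,\dots,y_l)\prod_if(y_i)\,dy$, with $l\le n$ and known bounded symmetric kernels $v$. Replacing each term by the U-statistic with kernel $v$ gives an unbiased estimator $\widehat V_{\mathbf j}$.

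Let $H_1$ be the smallest $h_j$ with $h_j\ge d_n$, and let $H_2=n^{-2/(4s+1)}$. We retain the following tuples:

* the empty tuple;
* for $r=1<q$, those with $h_{j_1}\ge H_1$;
* for $r=2<q$, those with $z\ge x^{-1-1/(4k)}$, where $x=\max(h_{j_1},h_{j_2})/H_2$ and $z=\min(h_{j_1},h_{j_2})/H_2$;
* for $r\ge q$, those with $|\mathbf j|\le AL$.

Our estimator $\widetilde T_n$ is the sum of the $\widehat V_{\mathbf j}$ over these finitely many tuples.

**Theorem 3.3.** *The constants $A$ and $\kappa$ can be chosen so that, for $p>1$,*

$$\widetilde T_n-T(f)=\frac1n\sum_{i=1}^n\{w_{H_1}(X_i)-Ew_{H_1}(X)\}-B_{H_1}+R_n, \tag{3.5}$$

*where $(ER_n^2)^{1/2}=O(t_n)$ uniformly in $f\in\mathcal F$ and $\Phi\in\mathcal G$. For $p=1$ the same bound holds with $R_n=\widetilde T_n-T(f)$.*

*Proof of Theorem 3.3.* We bound first the omitted terms of (3.4) and then the random errors of the retained ones.

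*Omitted terms.* By (3.3) and Lemma 3.2, those with $r\ge q$ contribute at most

$$C\varepsilon^q\sum_r\frac{(CL)^r}{r!}\sum_{|\mathbf j|>AL}2^{-a|\mathbf j|}\le C\varepsilon^q\,2^{-aAL/2}\exp\Big(CL\sum_{j\ge1}2^{-aj/2}\Big).$$

Fix $A$ so large that this is at most $C\varepsilon^q$. The choice does not depend on $\kappa$.

Those with $r=2<q$ contribute at most $CH_2^{2a}\sum(xz)^a$, where $x$ and $z$ run through geometric progressions. For a given $x\le1$, the sum over $z\le x$ is $O(x^{2a})$. For a given $x>1$, the sum over the omitted $z$ is $O(x^{-a/(4k)})$. The total is therefore $O(H_2^{2a})=O(t_n)$.

Those with $r=1<q$ add up to $\int\nabla P(u_0)\cdot(Jf-K_{H_1}*Jf)\,dx$. By Lemma 3.2 and (3.1),

$$\|\nabla P(u_0)-\Gamma\|_\infty\le Ch_0^{a(\bar p-1)}. \tag{3.6}$$

So their sum is $B_{H_1}+O(h_0^{a(\bar p-1)}d_n^a)$, which is $B_{H_1}+O(t_n)$ by (2.1).

*A bound for the random errors.* The functional $V=V_{\mathbf j}$ extends to finite signed measures. Let

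$$v_m(y_1,\dots,y_m)=\partial_{t_1}\cdots\partial_{t_m}V\Big(f+\sum_it_i\delta_{y_i}\Big)\Big|_{t=0}.$$

Hoeffding's decomposition [7], applied to each homogeneous part of $V$, gives

$$\widehat V-V(f)=\sum_{m=1}^n\frac1{m!}U_n(\Pi_mv_m).$$

Here $U_n$ denotes the U-statistic with the indicated kernel, and $\Pi_m$ is the orthogonal projection of $L_2(f^{\otimes m})$ onto the kernels that are centred in every argument. For any symmetric $v$ and $m\le n$,

$$\Big\|\frac1{m!}U_n(\Pi_mv)\Big\|_2\le\frac{\|v\|_{L_2(f^{\otimes m})}}{m!\binom nm^{1/2}}\le\frac{(e/n)^{m/2}}{\sqrt{m!}}\|v\|_{L_2(f^{\otimes m})}. \tag{3.7}$$

In computing $v_m$, the derivatives fall on the factors $u_{j_i}$ with $i$ in some set $S\subset\{1,\dots,r\}$, and $l=m-|S|$ times on $D^rP(u_0)$. For given $S$ and $l$ there are $m!/l!$ such terms. Each contains $D^{r+l}P(u_0)$, the undifferentiated $u_{j_i}$, and $m$ translated kernels $G_j(x-y_i)$.

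For nonnegative $g_1,\dots,g_m$, the Cauchy–Schwarz inequality with respect to $g_1(x-y_1)\,dx$ gives

$$\Big\|\int\prod_{i=1}^mg_i(x-y_i)\,dx\Big\|_{L_2(f^{\otimes m})}\le\|g_1\|_1\prod_{i=2}^mM^{1/2}\|g_i\|_2 .$$

We use this with $g_1$ corresponding to the smallest bandwidth. Write $\sigma_j=(nh_j^{2k+1})^{-1/2}$ and $h_S=\min_{i\in S}h_{j_i}$, with $h_\emptyset=h_0$. Note that $\sigma_0=\sqrt L\,\varepsilon$ and $m!\le2^m\,l!\,|S|!$. Combining these facts with (3.3), (3.7) and Lemma 3.2, we obtain

$$\widehat V_{\mathbf j}-V_{\mathbf j}(f)=\sum_{|S|+l\ge1}Y_{\mathbf j,S,l},$$

where

$$\|Y_{\mathbf j,S,l}\|_2\le C^{r+l+1}\frac{\sqrt{|S|!}}{r!}\,\frac{L^{l/2}}{\sqrt{l!}}\;\varepsilon^{\,l-(r+l-q)_+}\,h_S^{1/2}\prod_{i\in S}\sigma_{j_i}\prod_{i\notin S}h_{j_i}^a. \tag{3.8}$$

We sum these bounds by the triangle inequality, using $\sum_lx^l/\sqrt{l!}\le\sqrt2e^{x^2}$. The exponent of $\varepsilon$ in (3.8) equals $\min(l,q-r)$.

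*Retained terms with $r\ge q$.* Here $|S|\le r\le AL$, so $\sqrt{|S|!}\le(AL)^{|S|/2}$. Also $\sigma_j=\sqrt L\,\varepsilon\,2^{j(k+1/2)}$ and $h_j^a\le L\varepsilon$. Thus (3.8) is at most

$$C^{r+l+1}\frac{(\sqrt A\,L)^r}{r!}\,\frac{L^{l/2}}{\sqrt{l!}}\;2^{(k+1/2)AL}\,\varepsilon^qh_0^{1/2}.$$

There are at most $2^{AL}$ tuples, each with $2^r$ sets $S$. The total is at most $Ce^{CL}\varepsilon^qh_0^{1/2}$.

*Retained terms with $r=0$ or $r=1<q$.* For $r=0$, the terms with $l\ge2$, together with the term $l=1$ if $p=1$, total at most $Ce^{CL}\varepsilon^{\bar p}h_0^{1/2}$. For $r=1<q$, the terms with $l\ge1$ total at most

$$Ce^{CL}\varepsilon^{\bar p-1}\big(h_0^{a+1/2}+n^{-1/2}H_1^{-k}\big),$$

and $n^{-1/2}H_1^{-k}\le d_n^a$. By (2.1), both totals are $O(e^{CL}n^{-c_0}t_n)$.

When $p>1$, there remain the term with $(r,l)=(0,1)$ and the terms with $(r,l)=(1,0)$. They add up to $n^{-1}\sum_i\{\widetilde w(X_i)-E\widetilde w(X)\}$, where

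$$\widetilde w(y)=\int_{-2}^2\nabla P(u_0(x))\cdot JK_{H_1}(x-y)\,dx .$$

By (3.6), $|\widetilde w-w_{H_1}|\le Ch_0^{a(\bar p-1)}H_1^{-k}$ on $[-1,1]$. Replacing $\widetilde w$ by $w_{H_1}$ thus costs $O(h_0^{a(\bar p-1)}d_n^a)=O(t_n)$ in $L_2$.

*Retained terms with $r=2<q$.* We have $1\le x\le h_0/H_2$ and $n^{-1/2}=H_2^{s+1/4}$. For a given $x$, the sum of $z^{-k}$ over the retained $z$ is $O(x^{k+1/4})$.

First let $l=0$. The terms with $|S|=2$ total at most

$$CH_2^{2a}\sum x^{-k-1/2}z^{-k}\le CH_2^{2a}\sum_{x\ge1}x^{-1/4}\le CH_2^{2a}.$$

The terms with $|S|=1$ total at most

$$CH_2^{2a+1/4}\sum x^az^{-k}\le CH_2^{2a+1/4}(h_0/H_2)^{s+1/4}=CH_2^{2a}\sqrt L\,(H_2/h_0)^{1/4}=O(H_2^{2a}).$$

Summing over $l\ge1$ multiplies these bounds by at most $Ce^{CL}\varepsilon^{q-2}$. It also brings in the terms with $S=\emptyset$, which total at most $Ce^{CL}\varepsilon^{q-2}h_0^{2a+1/2}$.

Finally, $e^{CL}=n^{C\kappa}$. Choose $\kappa$ so small that $C\kappa$ is less than $c_0$, less than $1/(4s+2)$ and, if $q>2$, less than $a(q-2)/(2s+1)$. All the totals above are then $O(t_n)$. □

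## 4. Applications of the two theorems

### 4.1. The minimax rate

**Theorem 4.1.** *Under the assumptions of Section 2, for $\alpha=1$ and for $\alpha=2$,*

$$\sup_{\Phi\in\mathcal G}\ \inf_{\widehat T}\ \sup_{f\in\mathcal F}\big(E_f|\widehat T-T(f)|^\alpha\big)^{1/\alpha}\asymp r_n .$$

*If $p$ is not an integer, the single integrand $W_p(y_k)$ has minimax risk of this order. Moreover, $r_n=O(n^{-1/2})$ if and only if*

$$p\ge k+1,\qquad s\ge2k+\tfrac14\qquad\text{and}\qquad p(s-k)\ge s+\tfrac12. \tag{4.1}$$

*Proof of Theorem 4.1.* The lower bound is Theorem 2.1. For $p=1$, the upper bound is part of Theorem 3.3. For $p>1$, Lemma 3.1 and the relations $H_1\asymp d_n$ and $n^{-1/2}=d_n^s$ show that the first two terms on the right of (3.5) have $L_2$ norm of order at most

$$n^{-1/2}+d_n^{a+\beta}\le n^{-1/2}+d_n^{a+p-1}+d_n^{a\bar p}=O(r_n).$$

The conditions (4.1) come from comparing each term of (1.2) with $n^{-1/2}$. When $pa=s+\frac12$, we have $\rho_n^p=n^{-1/2}(\log n)^{1/2-p}=o(n^{-1/2})$, so equality is allowed in the last one. □

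**Remark 4.2.** For $k\ge2$, the third condition in (4.1) follows from the first two. For any $k\ge1$ and $1<p<k+1$, the fourth term of (1.2) is the largest once $s$ is large enough. The lower bounds remain true over any larger class of densities, but we prove the upper bound only for compact support.

### 4.2. Central limit theorem

Away from the boundary $s=2k+\frac14$, the conditions (4.1) also give asymptotic normality with centring at $T(f)$.

**Theorem 4.3.** *Assume (4.1) and $s>2k+\frac14$. For $f\in\mathcal F$ and $\Phi\in\mathcal G$, the function $\mu=\sum_{j=0}^k(-1)^j\Gamma_j^{(j)}$ is defined almost everywhere and essentially bounded, and*

$$\sqrt n\{\widetilde T_n-T(f)\}\to_dN\big(0,\operatorname{Var}\mu(X)\big).$$

*Proof of Theorem 4.3.* The assumptions give $t_n=o(n^{-1/2})$ and $\beta\ge k$. Hence $\Gamma$ has bounded weak derivatives up to order $k$, and they have compact support from order one on. Integration by parts gives $w_h=K_h*\mu$, which converges to $\mu$ in $L_2(f)$.

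By Taylor's formula, (K.i) and the continuity of translation in $L_1$, we have $\|\Gamma-K_h^0*\Gamma\|_1=o(h^k)$. Then (3.2) yields $B_{H_1}=o(H_1^s)=o(n^{-1/2})$. So (3.5) becomes

$$\widetilde T_n-T(f)=n^{-1}\sum_{i=1}^n\{\mu(X_i)-E\mu(X)\}+o_p(n^{-1/2}),$$

and the result follows. □

When $\Phi$ has $k+1$ continuous derivatives, the limiting variance is the one in Theorem 3.3 of [13].

### 4.3. Three examples

**(i) Where the plug-in estimator cannot be improved.** Suppose that $2\le p\le k+1$ and $s\ge k+p$, so that $\beta=p-1$. Let $\widehat f_h=n^{-1}\sum_iK_h(\cdot-X_i)$, with $K$ as in Section 3. Since $\nabla\Phi$ is Lipschitz,

$$T(\widehat f_h)-T(f)=\frac1n\sum_{i=1}^n\{w_h(X_i)-Ew_h(X)\}-B_h+O\big(\|J(\widehat f_h-f)\|_2^2\big).$$

The last term has expectation $O\big(h^{2a}+(nh^{2k+1})^{-1}\big)$, by (3.1) and (2.23) of [13]. For $h=d_n$ this is $O(d_n^{2a-1})$, and $2a-1\ge a+p-1$. Lemma 3.1 now gives

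$$\sup_{f\in\mathcal F}E_f|T(\widehat f_{d_n})-T(f)|\le Cn^{-(s-k+p-1)/(2s)},$$

which matches Theorem 2.1. In particular, take integrands with bounded second derivatives, as in the representation theorem of [13], and $s\ge k+2$. The worst case minimax rate over $\mathcal F$ is then $n^{-(s-k+1)/(2s)}$, and the plug-in estimator attains it.

**(ii) Functionals of $f$ and $f'$.** For $k=1$, the two conditions of [13] on $\Phi$ both correspond to $p=2$. In this case

$$r_n\asymp n^{-1/2}+n^{-\frac{2(s-1)}{2s+1}}(\log n)^{-\frac{2(s+2)}{2s+1}}.$$

Estimation at the rate $n^{-1/2}$, uniformly over such integrands, is therefore possible exactly when $s\ge5/2$. For smooth integrands the threshold of [2] is $9/4$.

**(iii) Failure of the central limit theorem.** Let $\Phi=W_{k+1}(y_k)$. This integrand is Hölder smooth of every order below $k+1$, and for $k\ge2$ it satisfies the conditions on $\Phi$ in Theorems 2.1 and 3.1 of [13]. Take a smooth, compactly supported kernel whose moments of orders $1,\dots,2k+2$ vanish, and let $h_n=n^{-1/(4k+4)}$. Then $\sqrt n\,h_n^{2k+1}\to\infty$, as Theorem 3.3 of [13] requires.

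Write $f_h=E\widehat f_h$. Since $\Phi$ is Lipschitz, every compactly supported $C^\infty$ density satisfies

$$T(f_{h_n})-T(f)=O(h_n^{2k+3})=o(n^{-1/2}).$$

By Theorem 2.2(b), there is such a density under which $\sqrt n\{T(\widehat f_{h_n})-T(f_{h_n})\}$ is not bounded in probability. Thus the order $k+1$ in the central limit theorem of [13] cannot be replaced by any smaller real number.
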